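# On the necessity of a metric in operator splitting: A gap between the rates $k^{-1/2}$ and $k^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence proof for a splitting algorithm usually starts from a well-chosen, possibly degenerate, metric. We prove that such a metric is necessary. Consider any constant-coefficient method that calls the resolvent of each of $n$ maximally monotone operators once per iteration and stores any finite number of vectors. Exactly one of two things happens. Either a finite window of its iterates satisfies the usual Fejér inequality in one fixed positive definite metric, and its residual is $o(k^{-1/2})$. Or its worst-case residual is at least $ck^{-1/4}$. The exponent $1/4$ is attained. Likewise, the Lipschitz constants of the iterated map are either bounded or exponentially large, and they are bounded exactly when the map is nonexpansive in a nonzero semidefinite metric.

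## 1. Introduction

### 1.1. Splitting operators and metrics

Most analyses of operator splitting exhibit a metric $\mathcal Q$ and a number $\alpha\in\,]0,1[$ such that every fixed point $z^\star$ satisfies
$$
\|z^{k+1}-z^\star\|_{\mathcal Q}^2\le \|z^{k}-z^\star\|_{\mathcal Q}^2-\tfrac{1-\alpha}{\alpha}\|z^{k+1}-z^k\|_{\mathcal Q}^2. \tag{1.1}
$$
For averaged operators this leads to weak convergence and a residual of order $o(k^{-1/2})$ [4, 8]. The natural metric is often singular. Xue [24] developed the theory of nonexpansive operators for such degenerate metrics and applied it to the primal-dual hybrid gradient (PDHG) algorithm [6] at its critical step size. Bredies, Chenchene, Lorenz and Naldi [5] used degenerate metrics to design new splittings.

A parallel line of work studies all *frugal* splittings at once, that is, all those that evaluate each operator once per iteration. Ryu [18] characterized the Douglas–Rachford method among two-operator methods with one stored vector. Malitsky and Tam [12] determined the minimal storage for $n$ operators. Morin, Banert and Giselsson [14] gave sufficient conditions for Fejér monotonicity with arbitrary storage. Åkerman, Chenchene, Giselsson and Naldi [1] classified the averaged methods with minimal storage.

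### 1.2. Motivations and contributions

In these general frameworks the metric is a hypothesis. The same is true of automated Lyapunov analysis [21], which decides whether a quadratic certificate exists within a prescribed class. When the search fails, one does not know whether the algorithm or the class of certificates is at fault. We prove two converse theorems.

- **Stability forces a degenerate metric** (Theorem 3.1). Unless the iteration amplifies perturbations exponentially, it is nonexpansive in a semidefinite metric that does not depend on the monotone operators.
- **Speed forces a metric with finite memory** (Theorem 4.5, the main result). If the worst-case residual is $o(k^{-1/4})$, even for the best iterate and along a subsequence, then (1.1) holds for a finite window of iterates. The iterates then converge weakly, and the last residual is $o(k^{-1/2})$. Hence no method has a worst-case exponent strictly between $1/4$ and $1/2$.

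Sect. 5 shows that the gap is sharp, that neither property implies the other, and that the window can be arbitrarily long.

The closest converse results come from numerical analysis and control. For one operator, Theorem 3.1 is essentially Dahlquist's equivalence of A-stability and G-stability [7]. For several operators it is related to Shamma's theorem on time-varying uncertainty [20]. Our certificates are symmetric Zames–Falb multipliers [25], a tool brought to optimization in [11]. Kharitenko and Scherer [10] showed, by duality and interpolation, that Zames–Falb multipliers characterize a finite input-output gain uniformly in the dimension. We borrow that strategy. Their theorem does not apply here: a splitting method has infinite worst-case gain, and its frequency inequality is an equality at frequency zero. The main new work is the analysis near that frequency, in particular Lemma 4.4, which produces the exponent $1/4$.

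### 1.3. Notations

Real matrices act blockwise on powers of a real Hilbert space $\mathcal H$, and $\|z\|_{\mathcal Q}^2=\langle\mathcal Qz|z\rangle$. An inequality between real quadratic forms remains valid for arguments in $\mathcal H$. We put $\mathbf 1=(1,\dots,1)$ and $\mathbb R^n_0=\{y\in\mathbb R^n:\sum_i y_i=0\}$. The unit circle $\mathbb T$ is parametrized by $s=e^{\mathrm i\omega}$. A *matrix measure* is a finite measure with Hermitian positive semidefinite $m\times m$ values. The letters $c,K$ denote positive constants that depend only on the method and may change from line to line.

## 2. The splitting operators and their transfer matrices

### 2.1. Definitions and assumptions

Let $m=m_1+\dots+m_n$, and let $E_i$ be the projection of $\mathbb R^m$ onto its $i$-th block. Fix an $m$-dimensional subspace $\mathcal V\subset\mathbb R^m\times\mathbb R^m$ on which $\langle x|u\rangle=0$. An *instance* consists of a real Hilbert space $\mathcal H$ and maximally monotone operators $\mathcal A_i$ on $\mathcal H^{m_i}$. The problem is
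$$
\text{find }(x,u)\in\mathcal V\otimes\mathcal H\quad\text{such that}\quad u_i\in\mathcal A_ix_i,\quad i=1,\dots,n. \tag{2.1}
$$
The choice $\mathcal V=\{x_1=\dots=x_n,\ \sum u_i=0\}$ gives $0\in\sum\mathcal A_ix$. The choice $\mathcal V=\{u_1=-\mathsf L^\top x_2,\ u_2=\mathsf Lx_1\}$ gives the primal-dual problem with a matrix $\mathsf L$.

For step sizes $\gamma_i>0$, put
$$
p_i=\gamma_i^{-1/2}x_i+\gamma_i^{1/2}u_i,\qquad q_i=\gamma_i^{-1/2}x_i-\gamma_i^{1/2}u_i .
$$
Then $\|p_i\|^2-\|q_i\|^2=4\langle x_i|u_i\rangle$, so $\mathcal V$ becomes $\{p=Uq\}$ with $U$ orthogonal. The graph of $\mathcal A_i$ becomes the graph $q_i=\mathcal R_ip_i$ of a rescaled reflected resolvent. By Minty's theorem [4], $\mathcal R_i$ ranges over all nonexpansive self-maps of $\mathcal H^{m_i}$. Problem (2.1) reads $q=\mathcal R(Uq)$.

**Definition 2.1.** A *scheme* is a quadruple $(A,B,C,D)$ of real matrices, with $D$ strictly block lower triangular. On an instance it defines $\mathcal T:\mathcal H^d\to\mathcal H^d$ by
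$$
p=Cz+Dq,\qquad q_i=\mathcal R_ip_i\quad(i=1,\dots,n),\qquad \mathcal Tz=Az+Bq. \tag{2.2}
$$
Its *transfer matrix* is $G(s)=D+C\Phi(s)$, where $\Phi(s)=s(I-sA)^{-1}B$.

This describes every iteration made of fixed linear combinations and one call to each resolvent. The following is assumed throughout.

**Assumption 1.**

(i) The spectral radius of $A$ is less than $1$.

(ii) $G(1)=U$.

(iii) The ranges of $B,AB,A^2B,\dots$ span $\mathbb R^d$.

(iv) $\sum\lambda_iE_i$ commutes with $U$ only if $\lambda\in\mathbb R\mathbf 1$.

**Remark 1.** Item (i) says that the iterates tend to $0$ on the trivial instance $\mathcal R=0$. Item (ii) is consistency: it makes $q\mapsto\Phi(1)q$ a bijection from the solutions onto $\operatorname{Fix}\mathcal T$. Item (iii) can always be arranged, since the span is invariant under $\mathcal T$ and contains all fixed points. Item (iv) says that (2.1) does not separate into independent problems.

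A pair $w=(z,q)$ satisfying (2.2) is an *evaluation*. A *path* is any sequence $w^k=(z^k,q^k)$ with $z^{k+1}=Az^k+Bq^k$. An *orbit* is a path of evaluations of one instance. Define the quadratic forms
$$
\sigma_i(w)=\|E_i(Cz+Dq)\|^2-\|E_iq\|^2 .
$$

**Fact 1.** *A set of pairs consists of evaluations of one instance if and only if $\sigma_i(w-w')\ge0$ for all $i$ and all its members $w,w'$. In that case $\|q-q'\|\le K\|C(z-z')\|$.*

*Proof.* A nonexpansive map on a subset of a Hilbert space extends nonexpansively to the whole space (Kirszbraun–Valentine [22]; see [19] for this use). The estimate follows by forward substitution in
$$
\|q_i-q_i'\|\le\|C(z-z')\|+\|D\|\sum_{j<i}\|q_j-q_j'\|. \qquad\square
$$

Thus all the maps $\mathcal T$ have a common Lipschitz constant. Instances can be rescaled, and any fixed point, with its evaluation, can be translated to $w=0$.

### 2.2. Paths with a prescribed spectrum

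Put
$$
F_i=G^*E_iG-E_i,\qquad F_\lambda=\sum_i\lambda_iF_i,\qquad S=F_{\mathbf 1}=G^*G-I,\qquad F_i^0=F_i-S/n .
$$

**Lemma 2.2.** *Let $X$ be a matrix measure with compact support in $\{s\neq0:\det(I-sA)\ne0\}$. There is a path, in some Hilbert space, with*
$$
\sigma_i(w^k)=\int|s|^{-2k}\operatorname{tr}(F_i\,dX),\qquad \sigma_i(w^k-w^l)=\int|s^{-k}-s^{-l}|^2\operatorname{tr}(F_i\,dX),
$$
$$
\|q^{k+1}-q^k\|^2=\int|s|^{-2k-2}|1-s|^2\operatorname{tr}dX,\qquad \|z^k\|_{\mathcal Q}^2=\int|s|^{-2k}\operatorname{tr}(\Phi^*\mathcal Q\Phi\,dX).
$$

*Proof.* Write $dX=\Xi\Xi^*d\varrho$ with a scalar measure $\varrho$. Regard $L^2(\varrho;\mathbb C^{1\times m})$ as a real Hilbert space. Let the components of $q^k$ and $z^k$ be the rows of $s^{-k}\Xi$ and $s^{-k}\Phi\Xi$. This is a path, and $Cz^k+Dq^k=s^{-k}G\Xi$. $\square$

A *growing mode* is a pair $(s,X)$ with $0<|s|<1$, $0\neq X\succeq0$, and $\operatorname{tr}(F_i(s)X)\ge0$ for all $i$. By Lemma 2.2 and Fact 1, it yields an orbit of an instance with fixed point $0$, along which $\|z^k\|$ and $\|z^{k+1}-z^k\|$ are positive multiples of $|s|^{-k}$.

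### 2.3. The behaviour near $s=1$

Let $P=U^\top G'(1)$ and write $s=e^{t+\mathrm i\omega}$. Since $F_i(\bar s)=\overline{F_i(s)}$, the entrywise real part of $F_i$ is even in $\omega$ and its imaginary part is odd. Hence, for a real symmetric matrix $S_2$,
$$
\begin{aligned}
S(s)&=t(P+P^\top)+\mathrm i\omega(P-P^\top)+O(t^2+\omega^2),\\
\operatorname{Re}S(s)&=t(P+P^\top)+\omega^2S_2+O(t^2+\omega^4),\\
\operatorname{Re}F_i(s)&=F_i(1)+O(|t|+\omega^2).
\end{aligned}\tag{2.3}
$$

**Lemma 2.3.** (i) *$\operatorname{tr}F_i(1)=0$, and $\lambda_{\max}(F_y(1))\ge c|y|$ for $y\in\mathbb R^n_0$.*

(ii) *For $s$ near $1$ and $y\in\mathbb R_0^n$ there are matrices $I_s\succ0$ and $Z(s,y)\succeq0$, continuous in their arguments, such that*
$$
\operatorname{tr}(F_i^0(s)I_s)=0,\quad I_s=I+O(|t|+\omega^2),\quad \operatorname{tr}(F_i^0(s)Z(s,y))=y_i,\quad \operatorname{tr}Z(s,y)\le K|y| .
$$

*Proof.* (i) With $\Lambda=\sum\lambda_iE_i$, the matrix $F_\lambda(1)=U^\top\Lambda U-\Lambda$ is traceless. By Assumption 1(iv) it is nonzero for $0\ne\lambda\in\mathbb R_0^n$. Compactness gives the bound.

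(ii) By (i), the map $X\mapsto(\operatorname{tr}F_i^0(s)X)_i$ from Hermitian matrices to $\mathbb R^n_0$ is onto at $s=1$. Near $s=1$ it therefore has a linear right inverse $\mathcal L_s$ depending continuously on $s$. Take $I_s=I-\mathcal L_s((\operatorname{tr}F_i^0(s))_i)$ and $Z(s,y)=\mathcal L_sy+K|y|I_s$. $\square$

**Lemma 2.4.** *If there is no growing mode, then $P+P^\top-2F_\tau(1)\succ0$ for some $\tau\in\mathbb R^n_0$. In particular, $\operatorname{tr}P>0$.*

*Proof.* We begin with a Schwarz lemma for the spectral radius (cf. [16]). Let $s_0,\rho\in\,]0,1[$. Suppose that $0\ne\Xi\in\mathbb C^{m\times m}$ satisfies $\|E_iG(s_0)\Xi\|\ge\rho\|E_i\Xi\|$ for all $i$, in the Frobenius norm. Then some block diagonal linear contraction $R$ of $\bigoplus_iE_i\mathbb C^{m\times m}$ satisfies $RG(s_0)\Xi=\rho\Xi$.

The operator $RG(0)$ is nilpotent. For $0<|s|<1$, an eigenvalue of $RG(s)$ of modulus at least $1$ would give a growing mode. Hence
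$$
f(s)=\det\big[(\rho I-RG(s))(I-\rho RG(s))^{-1}\big]
$$
maps the open unit disc holomorphically into itself. Since $f(s_0)=0$ and $f(0)=\rho^{m^2}$, the Schwarz–Pick lemma gives $\rho^{m^2}\le s_0$.

Thus no such $\Xi$ exists for $s_0=e^{-t}$ and $\rho^2=e^{-t/m^2}$, where $t>0$. Apply the minimax theorem on the product of a simplex and $\{X\succeq0:\operatorname{tr}X=1\}$. It gives $\lambda=\mathbf 1+y\ge0$, with $y\in\mathbb R_0^n$, such that
$$
F_\lambda(e^{-t})\preceq-(1-e^{-t/m^2})\sum_i\lambda_iE_i .
$$
As $t\downarrow0$, we get $F_y(1)\preceq KtI$, so $y=O(t)$ by Lemma 2.3(i). Divide by $t$ and let $2\tau$ be a cluster point of $y/t$. Then $2F_\tau(1)-P-P^\top\preceq-m^{-2}I$. $\square$

The next lemma gives a path that satisfies the inequalities of Fact 1 with room to spare. Adding it in an orthogonal subspace will repair other paths.

**Lemma 2.5.** *Suppose there is no growing mode. For every large $N$ there is a path $v^k=(z^k,q^k)$ with $\|z^0\|\le1$ such that, for all $i$ and $0\le k,l\le N+1$,*
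$$
\sigma_i(v^k)\ge\frac cN,\qquad \sigma_i(v^k-v^l)\ge\frac cN\min\Big\{1,\frac{(k-l)^2}N\Big\},\qquad\|q^{k+1}-q^k\|^2\ge\frac cN .
$$

*Proof.* Let $t=1/N$ and $0\le\omega\le\kappa\sqrt t$. By (2.3) and Lemmas 2.3 and 2.4, for a small fixed $\kappa>0$ and large $N$,
$$
n\operatorname{tr}(F_i(s)I_s)=\operatorname{tr}(S(s)I_s)=2t\operatorname{tr}P+\omega^2\operatorname{tr}S_2+O(t^{3/2})\ge ct .
$$
Apply Lemma 2.2 to $I_s$ times the uniform probability measure on this arc. We have
$$
|s^{-k}-s^{-l}|^2\ge e^{-(k+l)t}|1-e^{\mathrm i(k-l)\omega}|^2,
$$
and the mean of $|1-e^{\mathrm ij\omega}|^2$ over $[0,b]$ is at least $c\min\{1,j^2b^2\}$. Rescaling by a constant makes $\|z^0\|\le1$. $\square$

We also use the discrete Kalman–Yakubovich–Popov lemma.

**Fact 2** ([17, Theorem 2]). *Let $\xi^+=A'\xi+B'q$ be a real system satisfying Assumption 1(i) and (iii), and let $\Sigma(\xi,q)$ be a real quadratic form. Suppose its Hermitian extension is nonpositive whenever $\xi=s(I-sA')^{-1}B'q$ with $|s|=1$. Then there is a real quadratic form $V$ with $V(\xi^+)-V(\xi)+\Sigma(\xi,q)\le0$ for all $\xi,q$.*

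## 3. The nonexpansiveness based on degenerate metric

Let $\operatorname{Lip}_N$ be the supremum, over all instances, of the Lipschitz constant of $\mathcal T^N$.

**Theorem 3.1** (Stability gap). *The following are equivalent:*

(i) *there is a nonzero matrix $\mathcal Q\succeq0$ such that $\|\mathcal Tz-\mathcal Tz'\|_{\mathcal Q}\le\|z-z'\|_{\mathcal Q}$ for all instances and all $z,z'$;*

(ii) *$\|G(s)\|\le1$ on $\mathbb T$;*

(iii) *$\sup_N\operatorname{Lip}_N<\infty$.*

*If they fail, there is $t>0$ such that $\operatorname{Lip}_N\ge e^{tN}$ for all $N$, even over solvable instances.*

*Proof.* Assume (ii). Fact 2 gives a symmetric $\mathcal Q$ with
$$
\|Az+Bq\|_{\mathcal Q}^2-\|z\|_{\mathcal Q}^2+\sum_i\sigma_i(z,q)\le0 .
$$
Taking $q=0$ and iterating shows that $\mathcal Q\succeq C^\top C$. Moreover $C\ne0$, because $G(1)\neq D$. Applying the inequality to a difference of evaluations gives (i). By Fact 1, two orbits satisfy
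$$
\|q^k-q'^k\|\le K\|z^k-z'^k\|_{\mathcal Q}\le K\|z^0-z'^0\|_{\mathcal Q}. \tag{3.1}
$$
Now (iii) follows from Assumption 1(i).

Assume that (ii) fails. Choose $s_0\in\mathbb T$ and $X_0\succeq0$ with $\operatorname{tr}(S(s_0)X_0)>0$, and put $y_i=-\operatorname{tr}(F_i^0(s_0)X_0)$. For small $\eta>0$, the matrix measure $X=X_0\delta_{s_0}+Z(1,y)\delta_1+\eta I\,d\omega$ satisfies
$$
\int\operatorname{tr}(F_i\,dX)>0\qquad\text{for all }i. \tag{3.2}
$$
For small $t>0$, this survives pushing $X$ forward by $s\mapsto e^{-t}s$. Lemma 2.2 then gives a path $w^k$ with $\sigma_i(w^k)>0$ and $\|z^k\|_{\mathcal Q}=e^{tk}\|z^0\|_{\mathcal Q}$ for every $\mathcal Q\succeq0$.

If $\|z^0\|_{\mathcal Q}=0$, then $\mathcal Q\Phi$ vanishes on a circle, so $\mathcal Q=0$ by Assumption 1(iii). Since $0$ and $w^0$ are evaluations of one instance, (i) fails.

If a growing mode exists, the exponential lower bound is immediate. Otherwise take $v^k$ from Lemma 2.5, with horizon at least $N$, and place both paths in one space. For small $\eta'>0$, the set
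$$
\{0\}\cup\{v^k,\ v^k+\eta'w^k:0\le k\le N\}
$$
satisfies Fact 1. Indeed, $\sigma_i(\eta'w^k)>0$, and all the other inequalities are strict at $\eta'=0$. The two resulting orbits separate by the factor $e^{tN}$. $\square$

**Remark 2.** Estimate (3.1) says that the degenerate seminorm controls all the reflected resolvent outputs. It is the counterpart of the hypothesis [24, Assumption 2(iv)], and here it comes for free.

## 4. The rates of the fixed-point iterations

Define the worst-case best residual
$$
r_N=\sup\Big\{\min_{0\le k\le N}\|z^{k+1}-z^k\|\ :\ \|z^0-z^\star\|\le1,\ z^\star\in\operatorname{Fix}\mathcal T\Big\},
$$
where the supremum is over all instances and orbits. On $\mathbb T$, put $g_0=1$ and $g_j(s)=|1-s^j|^2$ for $j\ge1$.

We say that the scheme *has multipliers* if there are an integer $M$ and numbers $b_{ij}\ge0$, $\beta>0$ such that
$$
\sum_{i=1}^n\psi_iF_i\preceq-\beta g_1I\quad\text{on }\mathbb T,\qquad \psi_i=1+\sum_{j=1}^Mb_{ij}g_j. \tag{4.1}
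$$

### 4.1. From multipliers to a metric

For an integer $L\ge 0$, the *window* of an orbit is $W^k=(z^k,q^k,\dots,q^{k+L})$. The window of a constant orbit is written $W^\star$.

**Proposition 4.1.** *Suppose (4.1) holds. Then there is no growing mode. Moreover, there are $L$, a matrix $\mathcal Q\succ0$ and $\alpha\in\,]0,1[$ such that, for every solvable instance, every orbit and every fixed point,*
$$
\|W^{k+1}-W^\star\|_{\mathcal Q}^2\le\|W^k-W^\star\|_{\mathcal Q}^2-\tfrac{1-\alpha}\alpha\|W^{k+1}-W^k\|_{\mathcal Q}^2, \tag{4.2}
$$
$$
\|z^{l+1}-z^l\|\le K\|z^{k+1}-z^k\|\qquad(l\ge k). \tag{4.3}
$$

*Proof.* There are five steps.

**Step 1: there is no growing mode.** A growing mode at $s_0$ gives a block diagonal linear contraction $R$ for which $RG(s_0)$ has the eigenvalue $1$. On $\mathbb T$, (4.1) makes $RG(s)$ a contraction for the norm weighted by $\sum\psi_i(s)E_i$. The spectral radius of $RG(s)$ is subharmonic [23], is at most $1$ on $\mathbb T$, and vanishes at $0$. So it is less than $1$ at $s_0$, a contradiction.

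**Step 2: a quadratic form.** Take $\tau$ from Lemma 2.4. After adding a multiple of $\mathbf 1$ to $\tau$ and enlarging $M$, we may assume that $\pi_i=\tau_i/M\in[0,1]$. For a path, put
$$
\xi^k=(z^k,q^k,\dots,q^{k+M-1}),\qquad \Delta_k=\|\xi^{k+1}-\xi^k\|^2,
$$
$$
\Sigma_k=\sum_i\Big[(1-\pi_i)\sigma_i(w^k)+\pi_i\sigma_i(w^{k+M})+\sum_{j=1}^Mb_{ij}\sigma_i(w^{k+j}-w^k)\Big].
$$
The system with state $\xi^k$ and input $q^{k+M}$ satisfies Assumption 1(i) and (iii). On the complex path $w^k=s^{-k}(\Phi(s)q,q)$ with $|s|=1$, we have $\Sigma_k=q^*(\sum\psi_iF_i)q$ and $\Delta_k\le Kg_1|q|^2$. After decreasing $\beta$, Fact 2 gives a form $V$ such that $V_k=V(\xi^k)$ satisfies, on every path,
$$
V_{k+1}-V_k+\Sigma_k+\beta\Delta_k\le0. \tag{4.4}
$$

Apply this at $k=0$ to the real path
$$
q^k=a+ka',\qquad z^k=\Phi(1)q^k-\Phi'(1)a',
$$
for which $p^k=U(q^k-Pa')$. The left side of (4.4) is a nonpositive form in $(a,a')$ that vanishes for $a'=0$. Its mixed term must therefore vanish. This gives
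$$
V(\Phi(1)a,a,\dots,a)=\langle a|(P-F_\tau(1))a\rangle\ge c|a|^2 .
$$
Regard $V_k$ and $\Delta_k$ as forms in $(\xi^k,q^{k+M})$. We have shown that $V_k$ is positive definite on the kernel of $\Delta_k$. Hence, for a large $K_0$,
$$
\widehat V_k:=V_k+K_0\Delta_k\quad\text{is positive definite in }(\xi^k,q^{k+M}). \tag{4.5}
$$

**Step 3: $V_k\ge0$ on orbits.** Translate the fixed point to $0$. On orbits, $\Sigma_k\ge0$. If $V_k<0$, then (4.4) and (4.5) give
$$
-V_{k+1}\ge(1+\beta/K_0)(-V_k). \tag{4.6}
$$
If instead $V_k\ge0$ for all $k$, they give
$$
\sum_k\Delta_k\le K\|z^0\|^2,\qquad\|z^k\|\le K_1\|z^0\|. \tag{4.7}
$$

We exclude the first case by a homotopy, as in [13]. Let $\mathcal T_\theta$ correspond to the maps $\theta\mathcal R_i$, $\theta\in[0,1]$. Call $\theta$ *good* if $V_k\ge0$ on all its orbits. The value $0$ is good, since its orbits are bounded.

Choose $J$ with $(K_1+1)^2<(1+\beta/K_0)^J$. Forward substitution gives
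$$
\|\mathcal T_{\theta'}^Jz-\mathcal T_\theta^Jz\|\le K_2|\theta'-\theta|\,\|z\| .
$$
If $\theta$ is good and $K_2|\theta'-\theta|\le1$, then $\|\mathcal T_{\theta'}^Jz\|\le(K_1+1)\|z\|$. Orbits of $\mathcal T_{\theta'}$ thus have $|V_{kJ}|=O((K_1+1)^{2k})$, which is incompatible with (4.6). So $\theta'$ is good. In finitely many steps we reach $\theta=1$, and (4.7) holds.

**Step 4: proof of (4.3).** Let $V_{k,l},\widehat V_{k,l},\Delta_{k,l},\Sigma_{k,l}$ be the values of the above forms at time $0$ on the path $j\mapsto w^{k+j}-w^{l+j}$. Then
$$
V_{k+1,l+1}-V_{k,l}+\Sigma_{k,l}+\beta\Delta_{k,l}\le0. \tag{4.8}
$$
Put $\sigma_i(k,l)=\sigma_i(w^k-w^l)\ge0$. Polarization gives
$$
\begin{aligned}
\sigma_i(w^{k+j}-w^{l+j}-w^k+w^l)={}&\sigma_i(k+j,l+j)+\sigma_i(k,l)-\sigma_i(k+j,l)-\sigma_i(k,l+j)\\
&+\sigma_i(k+j,k)+\sigma_i(l+j,l).
\end{aligned}
$$
Insert this in $\Sigma_{k,l}$ and discard the last two terms, which are nonnegative. Fix $N\ge1$. Multiply (4.8) by
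$$
\theta_{k,l}=\exp\big(-\eta|k-l|-\eta\max\{k-N,0\}\big)
$$
and sum over $k,l\ge0$. The sums converge absolutely by (4.7).

For $k,l\ge M$, the total coefficient of $\sigma_i(k,l)$ is
$$
(1-\pi_i)\theta_{k,l}+\pi_i\theta_{k-M,l-M}+\sum_jb_{ij}\big(\theta_{k,l}+\theta_{k-j,l-j}-\theta_{k-j,l}-\theta_{k,l-j}\big)=\theta_{k,l}(1+O(\eta)).
$$
For $k,l\ge1$, the coefficient of $V_{k,l}$ is $(e^\eta-1)\theta_{k,l}$ if $k>N$, and $0$ otherwise. Fix $\eta>0$, independently of $N$, so small that the first coefficient is positive and $(e^\eta-1)K_0\le\beta$.

The remaining terms in $V_{k,l}$ and $\sigma_i(k,l)$ have $\min(k,l)<M$, and Fact 1 bounds both quantities by $K\|z^k-z^l\|^2$. We obtain
$$
\sum_{k>N,\ l\ge1}\theta_{k,l}\widehat V_{k,l}\le K\sum_{\min(k,l)<M}e^{-\eta|k-l|}\|z^k-z^l\|^2\le K\sum_{j\ge0}e^{-\eta j/2}\Delta_j .
$$
On orbits, $\Delta_k$ is comparable to $\|z^{k+1}-z^k\|^2$. Keeping only the term $(k,l)=(N+1,N)$ therefore gives
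$$
\Delta_N\le K\sum_{j\ge0}e^{-\eta j/2}\Delta_j .
$$
A fixed tail of the right side is at most $\frac12\sup_j\Delta_j$, and this supremum is finite by (4.7). The finitely many other terms are at most $K\Delta_0$ by Fact 1. Thus $\sup_j\Delta_j\le K\Delta_0$. Restarting the orbit at time $k$ proves (4.3).

**Step 5: the metric.** For an integer $J\ge1$, define
$$
\|W^k\|_{\mathcal Q}^2=\sum_{j=0}^{J-1}\widehat V_{k+j},\qquad L=J+M-1 .
$$
By (4.5), $\mathcal Q\succ0$. By (4.4) and (4.3), its increment along an orbit is
$$
\widehat V_{k+J}-\widehat V_k\le-\beta\sum_{j<J}\Delta_{k+j}+K_0\Delta_{k+J}\le-\Big(\beta-\frac KJ\Big)\sum_{j<J}\Delta_{k+j},
$$
with $K$ independent of $J$. Fix $J\ge2K/\beta$. Fact 1 bounds $\|W^{k+1}-W^k\|_{\mathcal Q}^2$ by a constant times $\Delta_k$, so (4.2) follows. $\square$

### 4.2. From a rate to multipliers

**Lemma 4.2.** *Suppose $\liminf N^{1/4}r_N=0$. Then there is no growing mode, $P=P^\top$, and $S_2+F_a(1)\prec0$ for some $a\in\mathbb R^n_0$.*

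*Proof.* A growing mode would give $\inf r_N>0$. Along a subsequence of $N$, choose $\omega>0$ with
$$
\max\{r_N,N^{-1/2}\}=o(\omega),\qquad\omega=o(N^{-1/4}).
$$
Let $t=1/N$ and $s=e^{t+\mathrm i\omega}$. Then $\omega^4=o(t)$ and $t=o(\omega^2)$.

If some $0\ne X\succeq0$ had $\operatorname{tr}(F_i(s)X)\ge0$ for all $i$, Lemma 2.2 and Fact 1 would give $r_N\ge c\omega$. This is false for large $N$. By the minimax theorem, $F_{\mathbf 1+y}(s)\prec0$ for some $y\in\mathbb R^n_0$ with $\mathbf 1+y\ge0$.

Taking real parts and using (2.3) and Lemma 2.3(i), we get $y=O(\omega^2)$. Dividing the Hermitian inequality by $\omega$ then gives $\mathrm i(P-P^\top)\preceq0$ in the limit. This matrix is traceless, so $P=P^\top$. Taking real parts once more,
$$
\omega^2S_2+2tP+F_y(1)\preceq o(t)I .
$$
By Lemma 2.4, $P\succeq F_\tau(1)+cI$. Hence $a=(y+2t\tau)/\omega^2$ works for any sufficiently large $N$ in the subsequence. $\square$

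In the next two lemmas, **we assume the conclusions of Lemma 4.2, and that the scheme has no multipliers.**

Fix a smooth even function $\varpi$ on $\mathbb T$ that equals $\omega^2$ on $[-1,1]$ and is positive elsewhere. Since $P=P^\top$, the matrix $\widetilde S=S/\varpi$ is smooth on $\mathbb T$ and equals $S_2$ at $\omega=0$. By continuity, for small $|\omega|$ and every $Y\succeq0$,
$$
c\operatorname{tr}Y\le-\operatorname{tr}(\widetilde SY)-\sum_ia_i\operatorname{tr}(F_i^0Y). \tag{4.9}
$$

**Lemma 4.3.** *There are a matrix measure $Y$ on $\mathbb T$, not concentrated at $\omega=0$, and real distributions $\mu_i$ with bounded Fourier coefficients, such that*
$$
\varpi\mu_i=\operatorname{tr}(F_iY),\qquad\sum_i\mu_i=\operatorname{tr}(\widetilde SY),\qquad\langle\mu_i,g_j\rangle\ge0\quad(j\ge0). \tag{4.10}
$$

*Proof.* Fix $M$. Consider the convex set of arrays
$$
\Big(\int g_j\operatorname{tr}(F_i\,dX)\Big)_{1\le i\le n,\ 0\le j\le M},
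$$
where $X$ is a matrix measure on $\mathbb T$ with $\int\varpi\operatorname{tr}dX=1$.

Suppose this set has positive distance from the nonnegative orthant. Separation gives $b_{ij}\ge0$ and $\beta>0$ with $\sum_{i}\sum_{j=0}^Mb_{ij}g_jF_i\preceq-\beta\varpi I$. At $s=1$, Lemma 2.3(i) shows that the $b_{i0}$ are equal. Since $S\preceq K\varpi I$, we can increase their common value slightly and then divide by it. This gives (4.1), contrary to our assumption.

Hence some $X_M$ has all entries of its array at least $-1/M$. Averaging $X_M$ with its complex conjugate reflected by $\omega\mapsto-\omega$, we may assume that the measures $\mu_i^M=\operatorname{tr}(F_iX_M)$ are even.

Put $Y_M=\varpi X_M$, which has total trace $1$. The measure $\sum_i\mu_i^M=\operatorname{tr}(\widetilde SY_M)$ has total variation at most $K$. Thus $-1/M\le\langle\mu_i^M,g_j\rangle\le K$ for $j\le M$. So the Fourier coefficients of $\mu_i^M$ of order at most $M$ are bounded by $K$.

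Pass to a subsequence along which every Fourier coefficient converges and $Y_M\to Y$ weakly. Then $Y$ has total trace $1$, and the last two relations in (4.10) hold. The identity $g_1\mu_i^M=(g_1/\varpi)\operatorname{tr}(F_iY_M)$ passes to the limit coefficientwise. Multiplying by the smooth function $\varpi/g_1$ gives the first relation.

Suppose finally that $Y$ is an atom $Y_0$ at $\omega=0$. Then each $\mu_i$ is supported there. Having bounded Fourier coefficients, it is a multiple of the Dirac mass, and the multiple is nonnegative by (4.10). Hence $\operatorname{tr}(F_i(1)Y_0)=0$ and $\operatorname{tr}(S_2Y_0)\ge0$. This contradicts (4.9). $\square$

If $Y/\varpi$ had finite mass, we could build from it a bounded orbit that never slows down. However, its mass may be infinite near $\omega=0$. The next lemma reduces this mass while nearly preserving the inequalities in (4.10).

**Lemma 4.4.** *For every small $\varepsilon>0$ there is a matrix measure $X$ on $\mathbb T$ with*
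$$
\int\operatorname{tr}dX\le K\varepsilon^{-2},\qquad\int g_1\operatorname{tr}dX\ge c,\qquad\int\operatorname{tr}(F_i\,dX)\ge-K\varepsilon^4,
$$
$$
\int g_j\operatorname{tr}(F_i\,dX)\ge-K\varepsilon^4\min\{1,j^2\varepsilon^2\}-Kj^2\varepsilon^{10}\qquad(j\ge1).
$$

*Proof.* **Step 1: smoothing.** Let $\chi$ be a dilate of a fixed smooth cutoff, with $0\le\chi\le1$, equal to $1$ on $[-\varepsilon,\varepsilon]$ and supported in $[-2\varepsilon,2\varepsilon]$. Its Fourier coefficients have $\ell^1$ norm at most $K$. Hence those of $\chi\mu_i$ are bounded uniformly in $\varepsilon$.

Let $h=\varepsilon^5$, and let $\varphi\le K/h$ be a smooth even probability density supported in $[-h,h]$. Put $\bar\mu=\frac1n\sum\mu_i$ and $\nu_i=\mu_i-\bar\mu$, so that $\varpi\nu_i=\operatorname{tr}(F_i^0Y)$. The functions
$$
Y_1=\varphi*(\chi Y),\qquad\tilde\mu=\varphi*(\chi\bar\mu),\qquad\tilde\nu=\varphi*(\chi\nu)
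$$
are smooth and supported in $\mathcal J=[-3\varepsilon,3\varepsilon]$.

Let $\varphi_l(\omega)=\omega^l\varphi(\omega)$. The Cauchy–Schwarz inequality on $\mathcal J$ and Parseval's identity give
$$
\|\varphi_l*(\chi\nu)\|_{L^1}\le K\varepsilon^{1/2}\|\varphi_l\|_{L^2}\le K\varepsilon^{-2}h^l\qquad(l=0,1,2). \tag{4.11}
$$
In particular, $\|\tilde\nu\|_{L^1}\le K\varepsilon^{-2}$. By (4.11) again, the function
$$
\omega^2\tilde\nu-\varphi*(\omega^2\chi\nu)=2\omega\,\big(\varphi_1*(\chi\nu)\big)-\varphi_2*(\chi\nu)
$$
has $L^1$ norm at most $K\varepsilon^4$. Since $F_i^0$ and $\widetilde S$ are Lipschitz and $Y$ is finite, we also have
$$
\|\varphi*(\omega^2\chi\nu_i)-\operatorname{tr}(F_i^0Y_1)\|_{L^1}+\|n\tilde\mu-\operatorname{tr}(\widetilde SY_1)\|_{L^1}\le Kh .
$$

**Step 2: correction.** The function $y$ with components $y_i=\omega^2\tilde\nu_i-\operatorname{tr}(F_i^0Y_1)$ takes values in $\mathbb R^n_0$, and $\|y\|_{L^1}\le K\varepsilon^4$. On $\mathcal J$, put $Y_2=Y_1+Z(s,y)\succeq0$. Then
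$$
\operatorname{tr}(F_i^0Y_2)=\omega^2\tilde\nu_i,\qquad\tfrac1n\operatorname{tr}(\widetilde SY_2)\ge\tilde\mu-f, \tag{4.12}
$$
where $f\ge0$ is supported in $\mathcal J$ and $\|f\|_{L^1}\le K\varepsilon^4$.

**Step 3: removal of excess mass.** At each $\omega\in\mathcal J$, let $Y_3$ be whichever of $Y_2$ and $Z(s,\omega^2\tilde\nu)$ has the larger value of $\operatorname{tr}(\widetilde S\,\cdot)$, taking $Y_2$ in case of a tie. Then $Y_3$ still satisfies (4.12). In addition, $\operatorname{tr}(\widetilde SY_3)\ge-K\omega^2|\tilde\nu|$. By (4.9),
$$
\operatorname{tr}Y_3\le K\omega^2|\tilde\nu| .
$$
Define
$$
X=\frac{1-\chi}{\varpi}\,Y+\frac{Y_3}{\omega^2}\,1_{\mathcal J}\,d\omega .
$$
Each term has total trace at most $K\varepsilon^{-2}$. Since $Y$ is not concentrated at $0$, we have $\int g_1\operatorname{tr}dX\ge c$ for small $\varepsilon$.

**Step 4: the inequalities.** By (4.10) and (4.12), the following holds between measures:
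$$
\operatorname{tr}(F_iX)\ge(1-\chi)\mu_i+\varphi*(\chi\mu_i)-f .
$$
Testing against $g_j\ge0$ gives
$$
\int g_j\operatorname{tr}(F_i\,dX)\ge\langle\mu_i,g_j\rangle+\langle\chi\mu_i,\varphi*g_j-g_j\rangle-\int fg_j .
$$
The first term on the right is nonnegative. The second vanishes for $j=0$. For $j\ge1$, the function $\varphi*g_j-g_j$ is $\cos j\omega$ times a number in $[0,j^2h^2]$, so the second term is at least $-Kj^2h^2$. Finally, $g_j\le K\min\{1,j^2\varepsilon^2\}$ on $\mathcal J$ for $j\ge1$. $\square$

### 4.3. The gap theorem

**Theorem 4.5** (Rate gap). *Under Assumption 1, the following are equivalent:*

(i) *$\liminf_{N\to\infty}N^{1/4}r_N=0$;*

(ii) *$\sum_k\|z^{k+1}-z^k\|^2<\infty$ for every orbit of every solvable instance;*

(iii) *the scheme has multipliers (4.1);*

(iv) *there are $L$, $\mathcal Q\succ0$ and $\alpha\in\,]0,1[$ such that (4.2) holds for every instance, orbit and fixed point.*

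*If they hold, then $r_N=\Theta(N^{-1/2})$. On every solvable instance, $z^k$ converges weakly to a fixed point, the resolvent pairs $(x^k,u^k)$ converge weakly to a solution of (2.1), and $\|z^{k+1}-z^k\|=o(k^{-1/2})$.*

*If they fail, then $r_N\ge cN^{-1/4}$ for all $N\ge1$. Moreover, a single orbit of a solvable instance satisfies*
$$
\|z^{k+1}-z^k\|\ge\frac{c}{k^{1/4}\log k}\qquad(k\ge2). \tag{4.13}
$$

*Proof.* (iii)⇒(iv) is Proposition 4.1. Summing (4.2) shows that (iv) implies (ii) and $r_N\le KN^{-1/2}$, hence (i).

(i)⇒(iii). Suppose (i) holds and (iii) fails. By Lemma 4.2, we may apply Lemma 4.4 with $\varepsilon=N^{-1/4}$ for all large $N$. Lemma 2.2 gives a path $w^k$ with $\|z^0\|^2\le K\sqrt N$ and $\|q^{k+1}-q^k\|\ge c$. For $0\le k,l\le N+1$ it satisfies
$$
\sigma_i(w^k)\ge-\frac KN,\qquad\sigma_i(w^k-w^l)\ge-\frac K{\sqrt N}\min\Big\{1,\frac{(k-l)^2}N\Big\}.
$$
Take $v^k$ from Lemma 2.5 and form the orthogonal sum $w^k\oplus K'N^{1/4}v^k$. For a large constant $K'$, these $N+2$ pairs, together with $0$, satisfy Fact 1. They therefore begin an orbit of an instance with fixed point $0$.

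This orbit starts at distance at most $KN^{1/4}$ from $0$. By Fact 1, its first $N+1$ residuals are at least $c$. After rescaling, $r_N\ge cN^{-1/4}$ for all large $N$, contradicting (i).

(ii)⇒(i). If (i) fails, then $r_N\ge cN^{-1/4}$ for all $N\ge1$, because $r_N$ is nonincreasing. For each $j\ge1$, choose an instance with fixed point $0$ and an orbit with $\|z^0\|\le1/j$ whose residuals up to time $2^j$ are at least $c2^{-j/4}/j$. The Hilbert direct sum of these instances is solvable, and the direct sum of the orbits satisfies (4.13). So (ii) fails.

Now assume (i)–(iv). Lemma 2.5 gives $r_N\ge cN^{-1/2}$. By (4.3) and (ii),
$$
k\|z^{k+1}-z^k\|^2\le K\sum_{j\ge k/2}\|z^{j+1}-z^j\|^2\to0 .
$$
Hence $q^{k+1}-q^k\to0$ and $z^k-\Phi(1)q^k=(I-A)^{-1}(z^k-z^{k+1})\to0$. It follows that $p^k-Uq^k\to0$ and $q^k-\mathcal R(Uq^k)\to0$.

Apply the demiclosedness principle to the nonexpansive map $\mathcal R\circ U$. It shows that every weak cluster point of $W^k$ is the window of a fixed point. By (4.2) and Opial's lemma [4, Lemma 2.47], $W^k$ converges weakly. Since $(x^k,u^k)$ is a linear function of $W^k$, the proof is complete. $\square$

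**Remark 3.** For fixed $M$, Fact 2 turns (4.1) into a semidefinite feasibility problem. Theorem 4.5 shows that this hierarchy is complete: the search over $M$ terminates for every scheme that beats $k^{-1/4}$. No further hypothesis is needed to pass from the metric to the whole space, because the metric on windows is positive definite.

## 5. Application to two classical algorithms

### 5.1. The inertial proximal point algorithm

Alvarez and Attouch [2] proved convergence of the inertial proximal point algorithm for inertia below $1/3$. At the endpoint the method reads
$$
x^{k+1}=(I+\mathcal A)^{-1}\big(x^k+\tfrac13(x^k-x^{k-1})\big),\qquad z^k=(x^k,x^{k-1}). \tag{5.1}
$$

**Proposition 5.1.** *Scheme (5.1) satisfies the conditions of Theorem 3.1 and has $r_N=\Theta(N^{-1/4})$. So the exponent in Theorem 4.5 is sharp.*

*Proof.* Here $n=m=1$ and $U=1$. Assumption 1 is checked directly, and
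$$
G(s)=\frac{s(4-s)}{6-4s+s^2},\qquad1-|G(s)|^2=\frac{6|1-s|^4}{|6-4s+s^2|^2}\quad(s\in\mathbb T).
$$
Thus $|G|\le1$, but (4.1) fails near $s=1$. Theorem 4.5 gives the lower bound.

For the upper bound, let $0\in\mathcal A0$ and $\|z^0\|\le1$. Put
$$
V_k=\|x^k\|^2+\|2x^k-x^{k-1}\|^2,\qquad e^k=x^{k+1}-2x^k+x^{k-1}.
$$
The classical identity for the two-step backward differentiation formula (cf. [7]) and monotonicity give
$$
V_{k+1}-V_k+\|e^k\|^2=2\langle x^{k+1}|3x^{k+1}-4x^k+x^{k-1}\rangle\le0 .
$$
So $\|x^k\|\le K$ and $\sum\|e^k\|^2\le K$. Summation by parts yields
$$
\sum_{k=0}^N\|x^{k+1}-x^k\|^2\le K+\sum_{k=0}^N\|x^k\|\|e^k\|\le K\sqrt N .
$$
Therefore $r_N\le KN^{-1/4}$. $\square$

### 5.2. The primal-dual hybrid gradient algorithm

Take the scalar coupling $u_1=-\ell x_2$, $u_2=\ell x_1$, with unit step sizes. PDHG is
$$
z_1^+=(I+\mathcal A_1)^{-1}(z_1-\ell z_2),\qquad z_2^+=(I+\mathcal A_2)^{-1}\big(z_2+\ell(2z_1^+-z_1)\big). \tag{5.2}
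$$
The degenerate case treated in [24] is $\ell^2=1$. For convex minimization, convergence is known up to $\ell^2<4/3$ [3, 9]. Theorem 3.1 identifies what is lost beyond the degenerate case.

**Proposition 5.2.** *Let $0<\ell^2<4/3$. Then (5.2) satisfies the conditions of Theorem 4.5. It satisfies those of Theorem 3.1 if and only if $\ell^2\le1$. In particular, for $\ell^2>1$ its Lipschitz constants $\operatorname{Lip}_N$ grow exponentially.*

*Proof.* The eigenvalues of $A$ are $1/2$ and $(1-\ell^2)/2$, and $B$ is invertible. Fixed points solve (2.1), and $\ell\ne0$, so Assumption 1 holds. At frequency $s\in\mathbb T$, the resolvent output $x=s^{-1}\Phi(s)q$ is an invertible function of $q$, and
$$
u_1=-(1-s)x_1-\ell sx_2,\qquad u_2=-(1-s)x_2+\ell(2-s)x_1 .
$$
Since $q^*F_iq=4\operatorname{Re}(\bar x_iu_i)$, for $b\ge0$ we get
$$
q^*\big((1+bg_1)F_1+F_2\big)q=-2g_1\Big[(1+bg_1)|x_1|^2+|x_2|^2-2\ell\operatorname{Re}\big((1-b\bar s)x_1\bar x_2\big)\Big].
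$$
For $b=0$, the bracket is positive semidefinite exactly when $\ell^2\le1$. For $b=1/2$, it is positive definite when $\ell^2(1+2g_1)<4+2g_1$. This holds for all $g_1\in[0,4]$ if $\ell^2<4/3$. $\square$

**Corollary 5.3.** *The window length in Theorem 4.5(iv) has no bound depending only on the problem (2.1), even for $n=m=2$.*

*Proof.* Let $G$ belong to (5.2) with $1<\ell^2<4/3$, and let $\psi_i$ be its multipliers. For an integer $J\ge2$ and $\eta\in\,]0,1[$, take a minimal realization of
$$
\widehat G(s)=(1-\eta+\eta s)\,G(s^J).
$$
It satisfies Assumption 1. Since $|1-\eta+\eta s|^2=1-\eta(1-\eta)g_1$, it has the multipliers $\psi_i(s^J)$.

Take $X$ as in (3.2), and obtain $\widehat X$ by spreading the mass at each point equally over its $J$-th roots. At $\eta=0$ we have $\int g_j\operatorname{tr}(\widehat F_i\,d\widehat X)>0$ for $0\le j<J$. This persists for small $\eta>0$.

The first $J$ pairs of the path in Lemma 2.2 therefore begin an orbit with fixed point $0$. Multiplication by $s^{-1}$ is an isometry, so $\|W^1\|_{\mathcal Q}=\|W^0\|_{\mathcal Q}$ for every $\mathcal Q$, although $W^1\ne W^0$. If $L\le J-2$, this contradicts (4.2). $\square$

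## 6. Concluding remarks

For frugal resolvent splittings, a degenerate metric on the state is equivalent to stability under perturbation of the starting point. A definite metric on a finite window is equivalent to any worst-case rate better than $k^{-1/4}$, and it upgrades that rate to $k^{-1/2}$.

The lower bounds are worst-case statements over all maximally monotone operators and all dimensions. We have not treated a fixed dimension, the smaller class of subdifferentials, or forward steps. It also remains open which exponents below $1/4$ occur.
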